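\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}

\title[$\Gamma$-convergence of a penalty method]{A Short Proof of $\Gamma$-Convergence for a Penalty Method in Non-Self-Adjoint Topology Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the discrete-to-continuum $\Gamma$-convergence theorem for the penalty method of Gong and Ye for compliant mechanisms. The elastic term is treated by one Galerkin estimate, with no regularity theory. The limit of the nonlocal perimeter is proved directly from difference quotients, and recovery designs are obtained by sampling. The theorem was originally stated for every sequence of kernel widths $\epsilon_n\to0$, and in this generality it is false. We prove that form of it for exactly those nested meshes for which it holds. We also prove convergence on arbitrary meshes of size $h_n=o(\epsilon_n)$, and show that this condition is necessary on Cartesian grids. Convergence of minimizers follows.
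\end{abstract}

\maketitle

\section{Introduction}
Topology optimization seeks the best placement of a limited amount of material in a design domain, and a perimeter term is a classical way to make an optimal design exist \cite{AmbrosioButtazzo}. The design of compliant mechanisms is a non-self-adjoint example, since its state and adjoint equations carry different loads. Gong and Ye \cite{GongYe} recently wrote this problem as a penalized minimization over the design and two stress fields. They replaced the perimeter by a convolution energy of width $\epsilon$, of the kind used in threshold dynamics \cite{EsedogluOtto}. Their main theorem, the last one in \cite[Section 3.3]{GongYe}, asserts that the finite element functionals on nested spaces converge to the original functional, both pointwise and in the sense of $\Gamma$-convergence, for every sequence $\epsilon_n\to0$.

Their proof passes through an intermediate problem and two preliminary convergence theorems. It uses $W^{1,s}$ bounds on the displacement with $s>2$, finite element error estimates, and the convergence of nonlocal perimeters, which is quoted from \cite{MRT}. This last result goes back to \cite{BBM,Davila,Ponce}. The closest discrete versions concern the perimeter alone and require the interaction range to be much larger than the spacing. Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} treat point clouds by combining transport maps with the mollification method of \cite{Ponce}. Braides and Solci \cite{BraidesSolci} treat lattices by blow-up and polyhedral approximation. Without such a separation of scales, periodic meshes are known to produce anisotropic limits \cite{CGL,CIW}; see also \cite{SchiemannManns}.

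In this paper we compare the discrete and the original problem directly. The results are the following.
\begin{enumerate}
\item Three elementary lemmas give the convergence theorem (Theorem~\ref{thm:main}). We need no intermediate problem, no regularity of the displacement or of the mesh, and no smooth or polyhedral approximation of sets. No result on nonlocal functionals is quoted. The stresses may converge in any $L^s$ with $s\ge2$, which includes the energy space.
\item The original statement needs a correction. For consistent finite element spaces, the liminf inequality and the pointwise convergence do hold for every $\epsilon_n\to0$. On nested meshes, $\Gamma$-convergence holds for every $\epsilon_n\to0$ if and only if the discrete designs are strictly dense. On arbitrary meshes it holds when $h_n/\epsilon_n\to0$, and on Cartesian grids only then.
\item Limits of discrete local minimizers with a common radius are local minimizers of the original problem.
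\end{enumerate}

The individual devices are classical, and the simplification comes from combining them. The elastic estimate is the argument of Strang's first lemma \cite[Theorem 4.1.1]{Ciarlet}. Fixing a direction and applying Fatou's lemma follows Gobbino \cite{Gobbino}; in place of slicing we use the usual duality argument for difference quotients, cf.\ \cite{BBM} and \cite[Proposition 9.3]{Brezis}. The upper bound by extension is as in \cite{Davila}. Averaging over shifted sample points is familiar from finite difference approximations \cite{Gobbino,Chambolle}.

Our comments on \cite{GongYe} refer to its original version. A revised version counts $\partial\Omega$ in the perimeter, and we cover both conventions. We have not examined the convergence section of that revision, and we claim no priority for the condition $h_n/\epsilon_n\to0$.

Section~\ref{sec:problem} recalls the penalty formulation. Section~\ref{sec:theory} proves the convergence theorem and applies it to minimizers. Section~\ref{sec:sharp} shows that the mesh conditions are necessary, and Section~\ref{sec:conclusion} gives some closing remarks.

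\section{The penalty formulation of compliant mechanism problems}\label{sec:problem}
We first recall the functional of \cite{GongYe} without its perimeter term.

\subsection{The penalized double minimization problem}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain whose boundary is divided into $\Gamma_D$ and $\Gamma_N$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\varepsilon(w)$ for the symmetric gradient. We assume Korn's inequality $\|w\|_{H^1}\le C\|\varepsilon(w)\|_2$ on $V:=\{w\in H^1(\Omega)^d: w=0\text{ on }\Gamma_D\}$. The loads $q_{\rm in},q_{\rm out}\in L^2(\Gamma_N)^d$ define the functionals $\ell_{\rm in}(w)=\int_{\Gamma_N}q_{\rm in}\cdot w\,ds$ and $\ell_{\rm out}(w)=\int_{\Gamma_N}q_{\rm out}\cdot w\,ds$ on $V$.

A \emph{density} is a measurable function $\theta:\Omega\to[0,1]$. Given constants $E_{\min},E_{\max}>0$ and a symmetric positive definite elasticity tensor $E_0$, put
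\[
A(\theta):=\frac{\theta}{E_{\max}}+\frac{1-\theta}{E_{\min}},\qquad E(\theta):=\frac{E_0}{A(\theta)},\qquad a(\theta;u,w):=\int_\Omega E(\theta)\varepsilon(u):\varepsilon(w)\,dx .
\]
These forms are bounded and coercive on $V$, uniformly in $\theta$. The state $u(\theta)\in V$ and the adjoint state $v(\theta)\in V$ solve
\begin{equation}\label{eq:state}
a(\theta;u(\theta),w)=\ell_{\rm in}(w),\qquad a(\theta;v(\theta),w)=\ell_{\rm out}(w)\qquad\forall w\in V.
\end{equation}
Their stresses are $\tau^*(\theta):=\big(E(\theta)\varepsilon(u(\theta)),E(\theta)\varepsilon(v(\theta))\big)$. The objective $J(\theta):=\ell_{\rm out}(u(\theta))$ is to be minimized over
\[
\U:=\Big\{\chi\in BV(\Omega;\{0,1\}):\ \int_\Omega\chi\,dx\le\beta|\Omega|\Big\},\qquad 0<\beta<1 .
\]

Let $S$ be the set of pairs $\tau=(\sigma,\varrho)$ of symmetric $L^2$ tensor fields in equilibrium with the loads:
\[
\int_\Omega\sigma:\varepsilon(w)\,dx=\ell_{\rm in}(w),\qquad\int_\Omega\varrho:\varepsilon(w)\,dx=\ell_{\rm out}(w)\qquad\forall w\in V.
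\]
For $\lambda>0$ let $W(\tau):=E_0^{-1}\sigma:\varrho+\lambda(E_0^{-1}\sigma:\sigma+E_0^{-1}\varrho:\varrho)$. The penalized functional is
\begin{equation}\label{eq:L}
L(\theta,\tau):=\int_\Omega A(\theta)W(\tau)\,dx-\lambda\big(\ell_{\rm in}(u(\theta))+\ell_{\rm out}(v(\theta))\big).
\end{equation}
In \cite{GongYe} the last bracket is written as $\int_\Omega A(\theta)(E_0^{-1}\sigma^*:\sigma^*+E_0^{-1}\varrho^*:\varrho^*)\,dx$, where $(\sigma^*,\varrho^*)=\tau^*(\theta)$. Testing each equation in \eqref{eq:state} with its own solution shows that the two expressions agree. The same is true for Galerkin solutions.

\subsection{Equivalence with the original problem}
The penalty is exact for $\lambda>1/2$ \cite[Section 2.2]{GongYe}. We record this as an identity, which is used only in Section~\ref{sec:min}.

\begin{lemma}\label{lem:exact}
For every density $\theta$ and every $\tau\in S$,
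\[
L(\theta,\tau)=J(\theta)+\int_\Omega A(\theta)W(\tau-\tau^*(\theta))\,dx .
\]
If $\lambda>1/2$, the integral is at least $c\|\tau-\tau^*(\theta)\|_2^2$, with $c>0$ independent of $\theta$ and $\tau$.
\end{lemma}
\begin{proof}
Expand the quadratic form $W$ about $\tau^*=\tau^*(\theta)\in S$. The mixed terms pair a component of $\tau-\tau^*$ with $\varepsilon(u(\theta))$ or $\varepsilon(v(\theta))$, so they integrate to zero. Moreover $L(\theta,\tau^*)=a(\theta;u(\theta),v(\theta))=J(\theta)$. By the Cauchy--Schwarz inequality, $W$ is positive definite when $\lambda>1/2$.
\end{proof}

\section{Convergence analysis}\label{sec:theory}

\subsection{Problem description}
Designs are extended by zero outside $\Omega$. Let $G\ge0$ be a continuous radial kernel with $\int_{\R^d}G\,dz=1$ and $\int_{\R^d}G(z)|z|\,dz<\infty$. Put $G_\epsilon:=\epsilon^{-d}G(\cdot/\epsilon)$ and $C_G:=2/\int_{\R^d}G(z)|z_d|\,dz$. Fix $\Lambda=\Omega$, or $\Lambda=\R^d$ if $\partial\Omega$ is to count in the perimeter, and define
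\[
p_\epsilon(\chi):=\frac1{2\epsilon}\int_\Lambda\int_\Lambda G_\epsilon(x-y)|\chi(x)-\chi(y)|\,dx\,dy,\qquad p_0(\chi):=\frac{|D\chi|(\Lambda)}{C_G}.
\]
Fix $\gamma>0$ and $s\ge2$. The original problem $Q$ is to minimize
\[
L^{\gamma,0}(\chi,\tau):=L(\chi,\tau)+\gamma p_0(\chi)
\]
over $\U\times S$. We give $X^s:=\U\times(S\cap L^s)$ the metric of $L^1\times L^s$.

The $n$th mesh is any finite partition of $\Omega$ into cells of finite perimeter, and $h_n$ is the largest diameter of a cell. Let $\U_n$ consist of the elements of $\U$ that are constant on each cell. Let $V_n\subset V$ be a closed subspace, let $\emptyset\ne S_n\subset S\cap L^s$, and put $X_n:=\U_n\times S_n$. Throughout we assume that these conforming spaces are consistent:
\begin{equation}\label{eq:consistent}
\dist_{H^1}(w,V_n)\to0\quad\forall w\in V,\qquad\dist_{L^s}(\tau,S_n)\to0\quad\forall\tau\in S\cap L^s .
\end{equation}
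Both properties are used implicitly in \cite{GongYe}. The first is the basic approximation property of finite elements, and without the second some points of $X^s$ are not limits of discrete points at all.

Define $u_n(\theta),v_n(\theta)\in V_n$ by \eqref{eq:state} with $V_n$ in place of $V$. Define $L_n$ by \eqref{eq:L} with $u_n,v_n$ in place of $u,v$. The discrete problem $P_n$ is to minimize
\[
L_n^{\gamma,\epsilon_n}(\chi,\tau):=L_n(G_{\epsilon_n}*\chi,\tau)+\gamma p_{\epsilon_n}(\chi)
\]
over $X_n$. As in \cite{GongYe}, this functional is set equal to $+\infty$ outside $X_n$.

\subsection{Mathematical tools}
\begin{definition}
Functionals $f_n$ on a metric space \emph{$\Gamma$-converge} to $f$ if $\liminf f_n(x_n)\ge f(x)$ whenever $x_n\to x$, and every $x$ has a \emph{recovery sequence} $x_n\to x$ with $f_n(x_n)\to f(x)$.
\end{definition}
\begin{definition}
A subset of $\U$ is \emph{strictly dense} if, for every $\chi\in\U$, it contains a sequence $\chi^k$ with $\|\chi^k-\chi\|_1\to0$ and $p_0(\chi^k)\to p_0(\chi)$.
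\end{definition}

We use two textbook facts about a function $\chi\in BV(\Omega)$ on a bounded Lipschitz domain. Its zero extension belongs to $BV(\R^d)$ \cite[Theorem 3.87]{AFP}. It also has an extension $\tilde\chi\in BV(\R^d)$ with $|D\tilde\chi|(\partial\Omega)=0$ \cite[Definition 3.20 and Proposition 3.21]{AFP}.

We also use the translation estimate
\begin{equation}\label{eq:translate}
\int_B|f(x+y)-f(x)|\,dx\le|y\cdot Df|\big(\{x:\dist(x,B)\le|y|\}\big)
\end{equation}
for $f\in BV(\R^d)$, $y\in\R^d$ and open $B\subset\R^d$. For smooth $f$ it follows from $f(x+y)-f(x)=\int_0^1y\cdot\nabla f(x+ty)\,dt$. The general case follows by mollification, because the set on the right is closed.

\subsection{Relationship between the discrete and the original problem}
We treat in turn the elastic term, the perimeter term and the approximation of designs.

\begin{lemma}\label{lem:bulk}
If densities $\theta_n$ converge to $\theta$ in $L^1$ and $\tau_n\to\tau$ in $L^2$, then $u_n(\theta_n)\to u(\theta)$ and $v_n(\theta_n)\to v(\theta)$ in $V$, and $L_n(\theta_n,\tau_n)\to L(\theta,\tau)$.
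\end{lemma}
\begin{proof}
The functions $A(\theta_n)^{\pm1}$ are uniformly bounded and converge in measure. By dominated convergence,
\begin{equation}\label{eq:product}
f_n\to f\text{ in }L^p\quad\Longrightarrow\quad A(\theta_n)^{\pm1}f_n\to A(\theta)^{\pm1}f\text{ in }L^p\qquad(p=1,2).
\end{equation}
Choose $w_n\in V_n$ with $w_n\to u:=u(\theta)$. The function $r_n:=u_n(\theta_n)-w_n$ is a test function for both the discrete and the continuous state equation, so
\[
a(\theta_n;r_n,r_n)=\int_\Omega\big(E(\theta)\varepsilon(u)-E(\theta_n)\varepsilon(w_n)\big):\varepsilon(r_n)\,dx .
\]
Hence $\|r_n\|_{H^1}\le C\|E(\theta)\varepsilon(u)-E(\theta_n)\varepsilon(w_n)\|_2$, which tends to zero by \eqref{eq:product}. Thus $u_n(\theta_n)\to u$, and the adjoint state is treated in the same way. Finally $W(\tau_n)\to W(\tau)$ in $L^1$, so the integral in \eqref{eq:L} converges by \eqref{eq:product}.
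\end{proof}

\begin{lemma}\label{lem:per}
Let $\epsilon_n\to0$, and let $\chi_n,\chi\in\U$ with $\chi_n\to\chi$ in $L^1$. Then $\liminf p_{\epsilon_n}(\chi_n)\ge p_0(\chi)$. If moreover $\|\chi_n-\chi\|_1=o(\epsilon_n)$, then $p_{\epsilon_n}(\chi_n)\to p_0(\chi)$.
\end{lemma}
\begin{proof}
For $z\in\R^d$ put
\[
\delta_\epsilon(\chi,z):=\frac1\epsilon\int_{\Lambda\cap(\Lambda-\epsilon z)}|\chi(x+\epsilon z)-\chi(x)|\,dx,\qquad\delta_0(\chi,z):=|z\cdot D\chi|(\Lambda).
\]
Then
\begin{equation}\label{eq:average}
p_\epsilon(\chi)=\frac12\int_{\R^d}G(z)\,\delta_\epsilon(\chi,z)\,dz\qquad\text{for all }\epsilon\ge0 .
\end{equation}
For $\epsilon>0$ this is the substitution $y=x+\epsilon z$. For $\epsilon=0$, write $D\chi=\nu|D\chi|$ with $|\nu|=1$ and use Fubini's theorem; since $G$ is radial, $\int G(z)|z\cdot\nu|\,dz=2/C_G$.

Fix $z$ and $\varphi\in C_c^1(\Lambda)$ with $|\varphi|\le1$. For large $n$ the support of $\varphi$ lies in $\Lambda\cap(\Lambda-\epsilon_nz)$, and so
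\begin{align*}
\delta_{\epsilon_n}(\chi_n,z)&\ge\int_{\R^d}\frac{\chi_n(x+\epsilon_nz)-\chi_n(x)}{\epsilon_n}\,\varphi(x)\,dx\\
&=\int_{\R^d}\chi_n(x)\,\frac{\varphi(x-\epsilon_nz)-\varphi(x)}{\epsilon_n}\,dx\longrightarrow-\int_{\R^d}\chi\,z\cdot\nabla\varphi\,dx .
\end{align*}
Taking the supremum over $\varphi$ gives
\begin{equation}\label{eq:direction}
\liminf_{n\to\infty}\delta_{\epsilon_n}(\chi_n,z)\ge\delta_0(\chi,z).
\end{equation}
The first claim now follows from \eqref{eq:average} and Fatou's lemma.

For the second claim, take $\tilde\chi\in BV(\R^d)$ equal to $\chi$ on $\Lambda$ with $|D\tilde\chi|(\partial\Lambda)=0$. By \eqref{eq:translate},
\[
\delta_\epsilon(\chi,z)\le|z\cdot D\tilde\chi|\big(\{x:\dist(x,\Lambda)\le\epsilon|z|\}\big).
\]
The right side is at most $|z|\,|D\tilde\chi|(\R^d)$ and tends to $\delta_0(\chi,z)$ as $\epsilon\to0$. Dominated convergence in \eqref{eq:average} gives $\limsup p_{\epsilon_n}(\chi)\le p_0(\chi)$. It remains to note that $p_{\epsilon_n}(\chi_n)\le p_{\epsilon_n}(\chi)+\|\chi_n-\chi\|_1/\epsilon_n$ by the triangle inequality.
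\end{proof}

\begin{lemma}\label{lem:sample}
Suppose $h_n\to0$. For every $\chi\in\U$ there are $\chi_n\in\U_n$ with $\|\chi_n-\chi\|_1=O(h_n)$.
\end{lemma}
\begin{proof}
Write $h=h_n$, let $B_h$ be the ball of radius $h$ about $0$, and pick a point $x_K$ in each cell $K$. For $y\in B_h$ let $\chi^y$ take the value $\chi(x_K+y)\in\{0,1\}$ on $K$. Since $x_K+B_h\subset x+B_{2h}$ for $x\in K$, estimate \eqref{eq:translate} gives
\[
\frac1{|B_h|}\int_{B_h}\|\chi^y-\chi\|_1\,dy\le\frac1{|B_h|}\int_{B_{2h}}\|\chi(\cdot+y)-\chi\|_1\,dy\le2^{d+1}h\,|D\chi|(\R^d)=:\eta .
\]
Choose $y$ with $\|\chi^y-\chi\|_1\le\eta$. Then $\int_\Omega\chi^y\,dx\le\beta|\Omega|+\eta$. Empty the filled cells one at a time until the volume constraint holds. This removes a volume of at most $\eta+|B_h|$, and leaves $\chi_n\in\U_n$ with $\|\chi_n-\chi\|_1\le2\eta+|B_h|$.
\end{proof}

The convergence of $P_n$ to $Q$ follows from these three lemmas.

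\begin{theorem}\label{thm:main}
Let $s\ge2$, assume \eqref{eq:consistent}, and let $\epsilon_n\to0$ be any positive sequence.
\begin{enumerate}
\item[(i)] If $(\chi_n,\tau_n)\to(\chi,\tau)$ in $X^s$, then $\liminf L_n^{\gamma,\epsilon_n}(\chi_n,\tau_n)\ge L^{\gamma,0}(\chi,\tau)$.
\item[(ii)] If the sets $X_n$ are nested, then $L_n^{\gamma,\epsilon_n}\to L^{\gamma,0}$ pointwise on $\bigcup_nX_n$.
\item[(iii)] The functionals $L_n^{\gamma,\epsilon_n}$ $\Gamma$-converge to $L^{\gamma,0}$ in $X^s$ under either of the following conditions:
\begin{enumerate}
\item[(a)] $h_n/\epsilon_n\to0$;
\item[(b)] the sets $\U_n$ are nested and their union is strictly dense in $\U$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\chi_n,\tau_n)\to(\chi,\tau)$ in $X^s$. The filtered designs are densities, and
\begin{equation}\label{eq:filter}
\|G_{\epsilon_n}*\chi_n-\chi\|_1\le\|\chi_n-\chi\|_1+\|G_{\epsilon_n}*\chi-\chi\|_1\to0 .
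\end{equation}
Lemma~\ref{lem:bulk} therefore gives
\begin{equation}\label{eq:bulk}
L_n(G_{\epsilon_n}*\chi_n,\tau_n)\to L(\chi,\tau).
\end{equation}
Adding the first claim of Lemma~\ref{lem:per} proves (i). Adding its second claim, for a constant sequence, proves (ii).

For (iii), fix $(\chi,\tau)\in X^s$ and choose $\tau_n\in S_n$ with $\tau_n\to\tau$ in $L^s$. By \eqref{eq:bulk} it suffices to find $\chi_n\in\U_n$ with $\chi_n\to\chi$ in $L^1$ and $p_{\epsilon_n}(\chi_n)\to p_0(\chi)$.

Under (a), Lemma~\ref{lem:sample} gives $\|\chi_n-\chi\|_1=O(h_n)=o(\epsilon_n)$, and Lemma~\ref{lem:per} applies.

Under (b), take $\chi^k\in\bigcup_n\U_n$ with $\chi^k\to\chi$ and $p_0(\chi^k)\to p_0(\chi)$. By nestedness and Lemma~\ref{lem:per}, there are $n_1<n_2<\cdots$ such that $\chi^k\in\U_n$ and $|p_{\epsilon_n}(\chi^k)-p_0(\chi^k)|\le1/k$ for $n\ge n_k$. Put $\chi_n:=\chi^k$ for $n_k\le n<n_{k+1}$.
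\end{proof}

The same argument, with $V_n=V$ and constant recovery sequences, shows that the intermediate functionals $L(G_\epsilon*\chi,\tau)+\gamma p_\epsilon(\chi)$ of \cite{GongYe} converge to $L^{\gamma,0}$ as $\epsilon\to0$, both pointwise and in the sense of $\Gamma$-convergence.

\subsection{Convergence of minimizers}\label{sec:min}
To pass to minimizers we need compactness. We include the standard smoothing argument, cf.\ \cite{AlbertiBellettini,EsedogluOtto}.

\begin{lemma}\label{lem:compact}
If $\epsilon_n\to0$, $\chi_n\in\U$ and $\sup_np_{\epsilon_n}(\chi_n)<\infty$, then a subsequence of $\chi_n$ converges in $L^1$ to an element of $\U$.
\end{lemma}
\begin{proof}
Choose $\phi\in C_c^\infty(\{G>0\})$ with $\int\phi\,dz=1$. Then $|\phi|+|\nabla\phi|\le CG$. Let $f_n:=\epsilon_n^{-d}\phi(\cdot/\epsilon_n)*\chi_n$. The quantities $f_n(x)-\chi_n(x)$ and $\epsilon_n\nabla f_n(x)$ are the integrals of $\chi_n(x-\epsilon_nz)-\chi_n(x)$ against $\phi(z)$ and $\nabla\phi(z)$, respectively. Hence, for open $\Omega'\Subset\Omega$ and large $n$,
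\[
\int_{\Omega'}\Big(\frac{|f_n-\chi_n|}{\epsilon_n}+|\nabla f_n|\Big)dx\le2C\,p_{\epsilon_n}(\chi_n).
\]
By Rellich's theorem, $f_n$ and $\chi_n$ have a common limit in $L^1_{\rm loc}(\Omega)$ along a subsequence. The limit lies in $BV(\Omega)$ because the bound does not depend on $\Omega'$. Since $0\le\chi_n\le1$, the convergence of $\chi_n$ holds in $L^1(\Omega)$, and it preserves the values $\{0,1\}$ and the volume constraint.
\end{proof}

For $\lambda>1/2$, Lemma~\ref{lem:exact} reduces $Q$ to the minimization of $F:=J+\gamma p_0$ over $\U$. Local minimality in $P_n$ needs some care. The set $\U_n$ is finite, so every discrete design, with its optimal stresses, is a local minimizer in the topological sense. We therefore use a radius that does not depend on $n$.

\begin{theorem}\label{thm:min}
Let $\lambda>1/2$, $s=2$ and $0<r\le\infty$, and assume the hypotheses of Theorem~\ref{thm:main}(iii). Suppose that $(\chi_n,\tau_n)\in X_n$ minimizes $L_n^{\gamma,\epsilon_n}$ among all $(\zeta,\tau)\in X_n$ with $\|\zeta-\chi_n\|_1<r$. If $\chi_n\to\chi^+$ in $L^1$ along a subsequence, then $\chi^+\in\U$, $\tau_n\to\tau^*(\chi^+)$ in $L^2$ along that subsequence, and
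\[
F(\chi^+)\le F(\zeta)\qquad\text{for all }\zeta\in\U\text{ with }\|\zeta-\chi^+\|_1<r .
\]
In particular, if $\chi^+$ lies in a neighborhood in which $\chi^*$ is the only local minimizer of $F$, then $\chi^+=\chi^*$. If $r=\infty$, a convergent subsequence exists.
\end{theorem}
\begin{proof}
Galerkin orthogonality gives $\ell_{\rm in}(u)-\ell_{\rm in}(u_n)=a(\theta;u-u_n,u-u_n)\ge0$ for every density $\theta$, and likewise for $v$. Thus $L_n\ge L$. With $\theta_n:=G_{\epsilon_n}*\chi_n$, Lemma~\ref{lem:exact} yields
\begin{equation}\label{eq:lower}
L_n^{\gamma,\epsilon_n}(\chi_n,\tau_n)\ge J(\theta_n)+\gamma p_{\epsilon_n}(\chi_n)+c\|\tau_n-\tau^*(\theta_n)\|_2^2 .
\end{equation}

Pass to the subsequence. By \eqref{eq:filter}, \eqref{eq:product} and Lemma~\ref{lem:bulk} with $V_n=V$, we have $J(\theta_n)\to J(\chi^+)$ and $\tau^*(\theta_n)\to\tau^*(\chi^+)$ in $L^2$. Let $\zeta\in\U$ satisfy $\|\zeta-\chi^+\|_1<r$; a late term of the subsequence is one such $\zeta$. A recovery sequence for $(\zeta,\tau^*(\zeta))$ is an admissible competitor for large $n$, so the left side of \eqref{eq:lower} has upper limit at most $F(\zeta)$. Lemma~\ref{lem:compact} now gives $\chi^+\in\U$, and Lemma~\ref{lem:per} gives
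\[
F(\chi^+)+c\limsup\|\tau_n-\tau^*(\chi^+)\|_2^2\le F(\zeta).
\]
This proves minimality, and the choice $\zeta=\chi^+$ proves the convergence of the stresses.

If $r=\infty$, comparison with a recovery sequence for $(0,\tau^*(0))$ bounds the left side of \eqref{eq:lower} from above along the whole sequence. Since $J$ is bounded on densities, Lemma~\ref{lem:compact} applies.
\end{proof}

\section{Necessity of the mesh conditions}\label{sec:sharp}
This section is not needed for the proof of Theorem~\ref{thm:main}. It shows that part (iii) cannot hold without a condition on the meshes. We first show that (b) covers all nested meshes for which the original statement is true.

\begin{proposition}\label{prop:all}
If $L_n^{\gamma,\epsilon_n}$ $\Gamma$-converges to $L^{\gamma,0}$ in $X^s$ for every sequence $\epsilon_n\to0$, then $\bigcup_n\U_n$ is strictly dense in $\U$.
\end{proposition}
\begin{proof}
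Since $\U_n$ is finite, Lemma~\ref{lem:per} provides $\epsilon_n\in(0,1/n)$ with $|p_{\epsilon_n}-p_0|\le1/n$ on $\U_n$. Given $\chi\in\U$, pick any $\tau\in S\cap L^s$ and a recovery sequence $(\chi_n,\tau_n)$ for $(\chi,\tau)$. Then $\chi_n\in\U_n$ for large $n$, and $p_{\epsilon_n}(\chi_n)\to p_0(\chi)$ by \eqref{eq:bulk}. Hence $p_0(\chi_n)\to p_0(\chi)$.
\end{proof}

Next we show that (a) is the exact condition on Cartesian grids. The obstruction is the lattice anisotropy known from \cite{CGL}.

\begin{proposition}\label{prop:grid}
Let the cells be the intersections of $\Omega$ with the cubes of the grid $b_n\mathbb Z^d$, where $b_n\to0$, and let $\epsilon_n\to0$. If $L_n^{\gamma,\epsilon_n}$ $\Gamma$-converges to $L^{\gamma,0}$ in $X^s$, then $h_n/\epsilon_n\to0$.
\end{proposition}
\begin{proof}
Suppose not. Since $h_n\le\sqrt d\,b_n$, we may pass to a subsequence with $b_n\ge2\kappa\epsilon_n$ for some $\kappa>0$. We show that a thin oblique plate has no recovery sequence.

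Because $G$ is radial and $d\ge2$, there is a point $z^0$, not parallel to $e_1$, with $G(z^0)>0$ and $0<z_1^0<\kappa$. Choose a unit vector $\nu\perp z^0$ with $\nu_1\ne0$. Let $\chi$ be the indicator of a closed right circular cylinder with axis $\nu$, fixed radius and height $t$, contained in an open set $\Omega'\Subset\Omega$. Only the lateral surface contributes to $\delta_0(\chi,z^0)$, which is therefore $O(t)$. The two bases contribute a fixed positive amount to $|\partial_1\chi|(\Omega')$. So we can fix $t$ so small that $\chi\in\U$ and
\begin{equation}\label{eq:gap}
G(z)>0,\qquad0<z_1<\kappa,\qquad z_1|\partial_1\chi|(\Omega')>\delta_0(\chi,z)
\end{equation}
at $z=z^0$. By continuity, \eqref{eq:gap} holds for all $z$ in a ball $Z$ about $z^0$.

Let $\chi_n\in\U_n$ converge to $\chi$ in $L^1$. Fix $z\in Z$ and put $y=\epsilon_nz$, so that $0<2y_1<b_n$. Take $n$ so large that $2|y|<\dist(\Omega',\partial\Omega)$. Consider a generic line parallel to $e_1$, and a point $x\in\Omega'$ at which $\chi_n$ jumps along this line. Then $x_1\in b_n\mathbb Z$. On the segment $x+(-y_1,y_1)e_1$, the function $\chi_n$ equals $0$ on one half and $1$ on the other. The function $\chi_n(\cdot+y)$ is constant there, because the translated segment lies in a single cell. The integral of $|\chi_n(\cdot+y)-\chi_n|$ over the segment is therefore $y_1$.

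Segments belonging to different jumps are disjoint. Summing over the jumps and integrating over the lines gives
\[
\delta_{\epsilon_n}(\chi_n,z)\ge z_1|\partial_1\chi_n|(\Omega').
\]
By lower semicontinuity of the variation and \eqref{eq:gap}, inequality \eqref{eq:direction} is strict for every $z\in Z$. Fatou's lemma in \eqref{eq:average} now gives $\liminf p_{\epsilon_n}(\chi_n)>p_0(\chi)$. In view of \eqref{eq:bulk}, no point $(\chi,\tau)\in X^s$ has a recovery sequence.
\end{proof}

Dyadic grids on a square are nested. With $\epsilon_n=h_n$, they thus give a counterexample to the unrestricted statement, whatever the stress spaces $S_n$ are.

\section{Conclusion}\label{sec:conclusion}
The convergence of the penalty method rests on three facts. The elastic term is continuous along convergent sequences of designs and stresses. The nonlocal perimeter is an average of difference quotients. Every admissible design lies within $O(h)$ of a discrete one. Together they give $\Gamma$-convergence on arbitrary meshes when $h=o(\epsilon)$, and the first two give it for every $\epsilon_n\to0$ on all nested meshes where this is possible. The computations in \cite{GongYe} take $\epsilon=h$. For designs that are constant on square cells, Proposition~\ref{prop:grid} shows that this choice does not recover the isotropic perimeter in the limit: the kernel must cover a growing number of cells as the mesh is refined.

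\end{document}
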